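\documentclass[journal, 9pt]{IEEEtran}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}

\def\F{\mathbb{F}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\view{{\sf View}}
\DeclareMathOperator{\tr}{tr}

\title{Information-Theoretic Privacy Beyond the Average: Exact Conditions on a Fixed Communication Schedule Against Passive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that exchange random masks and then publish their masked inputs can compute their average privately whenever the adversary is not a vertex cut. We determine when such a two-phase protocol can compute \emph{every} function of the agents' finite inputs. The first phase may follow any fixed, publicly known schedule of directed, time-stamped transmissions. The adversaries may form any known family of passive coalitions with wiretaps that includes the outside observer. Every agent holds an input, and there is no trusted setup. We give necessary and sufficient conditions for perfect privacy, and also for statistical privacy. Both are connectivity conditions on the transmissions that are hidden from one adversary and can still influence an agent outside another. The two answers differ, already for four agents of which one is adversarial. The characterization extends to protocols with no public phase. It implies that on an undirected network of $n$ agents with private links, at most $t<n/2$ colluding agents and no limit on message length, any number $T\ge t+2$ of rounds that suffices for the private average suffices for every function.
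\end{abstract}

\section{\bfseries Introduction}

Average consensus is the basic aggregation step of many networked systems, and its privacy is well understood. Gupta, Katz and Chopra~\cite{GKC} let neighbors exchange random masks in a first phase, and pass the masked inputs to a public consensus algorithm in a second phase. A passive coalition that is not a vertex cut then learns only the average. The first phase asks very little of the network, since it does not matter when a mask travels or in which direction.

Networks also need maxima, medians and votes, and for such functions the order of the messages matters. A coalition can rerun its own final steps with other values and see how the output would have changed. This reveals nothing about a sum, but for a median it can expose the honest inputs. General-purpose protocols prevent the attack by prescribing their own pattern of interaction. That pattern may be unavailable when links are one-way or intermittent, or when there is a deadline.

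This paper takes the communication schedule as given, and finds the exact conditions that replace the vertex-cut condition when the average is replaced by an arbitrary function.

\subsection{\bfseries Prior Work}

With {\bf unrestricted interaction} on a complete network, all functions can be computed privately if and only if the honest agents form a majority~\cite{BGW,CCD} or, more generally, no two coalitions cover the agents~\cite{HM}. This criterion is the same for perfect and for statistical privacy. Incomplete networks and partial broadcast are studied in~\cite{DDWY,FY,Beimel}. In all these works the protocol chooses when to use a link.

{\bf Particular patterns of interaction} have also been studied. Applebaum, Brakerski and Tsabary~\cite{ABT} show that two rounds on a complete network give perfect privacy with an honest majority. Damg{\aa}rd et al.~\cite{DNOR} bound the number of messages. Parter and Yogev~\cite{PY} make distributed algorithms private against one agent, with a multiplicative overhead in rounds. Our theorems decide feasibility for each individual pattern.

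{\bf General interaction patterns} were considered by Halevi et al.~\cite{HIJKR}, the work closest to ours in its question. They assume correlated randomness from a trusted setup, and allow the leakage caused by the rerun attack above, which goes back to~\cite{HLP}. Ishai, Mittal and Ostrovsky~\cite{IMO} determine the fewest messages needed for computational privacy. We use neither a setup nor a computational assumption, and allow no extra leakage. To our knowledge, no characterization was known in this setting.

{\bf Additive randomized encodings}~\cite{HIKR} reduce a function to one sum, with privacy against an outside observer. Perfect encodings exist only for restricted functions~\cite{HIKR}, while statistical ones exist for all functions~\cite{BEGI}. We use the latter result for our statistical theorem only. Our impossibility result for perfect privacy has a similar flavor to the former, but it covers arbitrary interactive protocols with no group structure.

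{\bf Nonlinear consensus} is analyzed by Yu et al.~\cite{YGHL}, who identify unavoidable leakage for the maximum and the median when all links are overheard. Our model allows any pattern of overheard links.

\subsection{\bfseries Summary of Our Contributions}

Say that a transmission \emph{escapes} a coalition $\C$ if the schedule allows its content to reach an agent outside $\C$. For two adversaries $\C$ and $\D$, let $\G(\C,\D)$ be the graph on the agents outside $\D$ formed by the transmissions that escape $\C$ and that $\D$ does not see. We prove the following.

\begin{enumerate}
\item Every function can be computed with \emph{statistical} privacy if and only if no adversary cuts the network and, for all $\C$ and $\D$, no component of $\G(\C,\D)$ lies inside $\C$.
\item Every function can be computed with \emph{perfect} privacy if and only if, in addition, $\G(\C,\D)\cup\G(\D,\C)$ is always connected.
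\end{enumerate}

The second statement is the main result. Its sufficiency rests on nesting two chains of non-commuting masks, one for each adversary. Its necessity rests on showing that perfect privacy forces a certain matrix to be nilpotent, while correctness needs its trace to be nonzero. We also use several known tools: group randomization~\cite{Kilian,FKN}, input splitting as in combiners for oblivious transfer~\cite{HKNRR}, masked multiplication~\cite{Beaver}, and cut-and-paste arguments~\cite{CK,BJKS}.

Unlike the protocol of~\cite{GKC}, ours requires the agents to know the whole schedule and the family of possible adversaries. For functions with small branching programs its cost is polynomial in $n$ and the size of that family, which may itself be exponential in $n$.

The theorems are stated in Section~\ref{sec:guarantee}. Section~\ref{sec:ext} treats protocols with no public phase and their round complexity.

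\section{\bfseries Notation and Preliminaries}

The set of agents is $\V=\{1,\ldots,n\}$ with $n\ge2$. We write $\F$ for the field with two elements and $d(P,Q)$ for statistical distance. The union of two graphs consists of the vertices and edges of both. A graph is \emph{$(t+1)$-connected} if it remains connected after deleting any $t$ or fewer vertices. We use two known results.

\begin{lemma}[\cite{Kilian}]\label{lem:chain}
Let $y_0,\ldots,y_m$ lie in a finite group. Let $r_1,\ldots,r_m$ be independent and uniform, and let $r_0=r_{m+1}=1$. Then $(r_jy_jr_{j+1}^{-1})_{j=0}^m$ is uniform over the tuples whose ordered product is $y_0\cdots y_m$.
\end{lemma}

\begin{lemma}[\cite{BEGI}]\label{lem:are}
Let $\phi(x_1,x_2)$ be a function on a finite domain, and let $\eta>0$. There are independently randomized maps $e_1,e_2$ into a finite abelian group with the following properties. The value $\phi(x_1,x_2)$ can be decoded from $e_1(x_1)+e_2(x_2)$ with probability at least $1-\eta$. This sum is within distance $\eta$ of a distribution that depends only on $\phi(x_1,x_2)$.
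\end{lemma}

\subsection{\bfseries Problem Formulation}

A \emph{schedule} $\sigma$ is a finite list of \emph{transmissions} $(u,v,\tau)$, each with a sender $u$, a receiver $v\neq u$ and a time $\tau\in\{1,\ldots,T\}$. A \emph{chain} is a nonempty sequence of transmissions with strictly increasing times in which each receiver is the next sender.

Agent $i$ holds an input $s_i$ from a finite set, and independent coins from a finite probability space. In the first phase, each transmission carries one message of any finite length. The sender computes it from its input, its coins and the messages it received at earlier times. In the second phase, each agent publishes an \emph{effective input} $\tilde s_i$ computed from all it knows. The output is a fixed function of $(\tilde s_1,\ldots,\tilde s_n)$. One run of any exact average consensus algorithm implements this phase, if each agent uses its own block of coordinates.

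\begin{definition}
An \emph{adversary} $\C$ consists of a proper subset of $\V$, also denoted $\C$, and a set of tapped transmissions. It \emph{sees} a transmission if it taps it or contains its sender or receiver. The random variable $\view_\C(s)$ consists of the inputs and coins of its agents, the messages it sees, and all effective inputs.
\end{definition}

We fix a finite family $\A$ of adversaries. We assume that it contains the outside observer $\emptyset$, which has no agents and no taps. The protocol may depend on $\sigma$ and $\A$.

The model covers directed and time-varying networks. It also covers local broadcast: use one transmission for each listener, and let any adversary that overhears the broadcast tap all of them.

\begin{definition}\label{def:privacy}
A protocol for $f$ is \emph{$\C$-private with error $\epsilon$} if
\[d(\view_\C(s),\view_\C(s'))\le\epsilon\]
whenever $s_\C=s'_\C$ and $f(s)=f(s')$. It \emph{computes $f$ $\A$-privately with error $\epsilon$} if this holds for all $\C\in\A$, and on every $s$ it outputs $f(s)$ with probability at least $1-\epsilon$.
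\end{definition}

Privacy is \emph{perfect} if $\epsilon=0$, which is meant whenever no error is mentioned. It is \emph{statistical} if there is a protocol for every $\epsilon>0$. We say \emph{$t$-private} when $\A$ consists of all sets of at most $t$ agents with no taps, where $t\ge1$.

\begin{definition}
A transmission \emph{escapes} $\C$ if it begins a chain whose last receiver is outside $\C$. The undirected graph $\G(\C,\D)$ has vertex set $\V\setminus\D$. It has an edge $\{u,v\}$ if some transmission between $u$ and $v$ escapes $\C$ and is not seen by $\D$.
\end{definition}

Every transmission escapes $\emptyset$, so $\G(\emptyset,\D)$ is the part of the network hidden from $\D$. Our three conditions are as follows.

\begin{itemize}
\item[\textbf{P1:}] $\G(\emptyset,\D)$ is connected for all $\D\in\A$.
\item[\textbf{P2:}] Every component of $\G(\C,\D)$ contains an agent outside $\C$, for all $\C,\D\in\A$.
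\item[\textbf{P3:}] $\G(\C,\D)\cup\G(\D,\C)$ is connected for all $\C,\D\in\A$.
\end{itemize}

Condition \textbf{P1} is the vertex-cut condition of~\cite{GKC}. It follows from \textbf{P3}, because $\G(\D,\D)=\G(\emptyset,\D)$. Condition \textbf{P2} implies that
\[\U(\C,\D)=\V\setminus(\C\cup\D)\]
is never empty.

\section{\bfseries Privacy Protocol}

The protocol has four layers: sums, table lookups, line evaluations and general functions. Throughout the construction we assume \textbf{P1} and \textbf{P2}. Only the lookups need \textbf{P3}.

Subprotocols run in parallel, by concatenating messages, and each uses fresh coins. So once the inputs and the outer coins are fixed, the views in the subprotocols are independent. The view in a $\C$-private subprotocol then has a distribution determined by its output and the inputs of $\C$ to it. We call a subprotocol \emph{deferred} if its first-phase messages do not depend on its inputs. Its inputs may then be chosen at the end of the first phase.

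\medskip
\noindent{\bf Sums.} Let the inputs lie in a finite abelian group. Every transmission carries an independent uniform \emph{pad}. Each agent publishes its input, plus the pads it received, minus the pads it sent. The argument of~\cite{GKC} gives the next lemma.

\begin{lemma}\label{lem:sum}
Under \textbf{P1}, this deferred protocol computes the sum $\A$-privately.
\end{lemma}

Indeed, fix the pads seen by $\D$. The other pads contribute a mask vector on $\V\setminus\D$ through a homomorphism. Since $\G(\emptyset,\D)$ is connected, its image is the group of all zero-sum vectors. Hence the effective inputs outside $\D$ are uniform subject to their sum.

\medskip
\noindent{\bf Relaying.} Let $v\in\C$. By \textbf{P2} for $(\C,\emptyset)$, agent $v$ takes part in a transmission that escapes $\C$. Each such transmission received by $v$ is followed by a later one sent by $v$. So $v$ sends an escaping transmission after all those that it receives. Using a chain that starts there, $v$ can \emph{relay} to a fixed agent outside $\C$ any value computed from its input, its coins and the pads on its escaping transmissions.

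\medskip
\noindent{\bf Lookups.} In a \emph{lookup}, agent $a$ holds a table $L:\F\to\F^2$, agent $b$ holds $x\in\F$, and the output is $L(x)$.

\begin{lemma}\label{lem:lookup}
Assume \textbf{P2} and \textbf{P3}, and let $\C,\D\in\A$. Any two agents of $\U(\C,\D)$ have a deferred lookup protocol that is always correct, $\C$-private and $\D$-private.
\end{lemma}

The proof is in Appendix~\ref{app:lookup}. Nothing is claimed about the other adversaries.

\medskip
\noindent{\bf Line evaluations.} An \emph{aggregate} is a sum $Y=\sum_iY_i\in\F$ in which agent $i$ knows its contribution $Y_i$ before any communication. A bit known to a single agent is a special case. \emph{Line evaluation} takes the contributions to three aggregates $A,Y,B$ and outputs $(Y,\,AY+B)$.

We first give a protocol tailored to one ordered pair $(\C,\D)$. Write $\U=\U(\C,\D)$ and fix an agent $a\in\U$.

\medskip
\noindent\fbox{\begin{minipage}{0.47\textwidth}
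{\bf Protocol $\Pi_{\C\D}$} (all arithmetic is in $\F$):
\begin{enumerate}
\item For each edge of $\G(\C,\D)$, a uniform pad is sent on a transmission that defines the edge. Let $y_v$ be $Y_v$ plus the pads on the edges at $v$. In particular, $y_v=Y_v$ for $v\in\D$.
\item Each $v\in\C$ relays $y_v$ to an agent $h(v)\notin\C$. Put $h(v)=v$ for $v\in\D\setminus\C$, and $h(v)=a$ for $v\in\U$.
\item Agent $a$ chooses $(m_v)_{v\in\U}$ uniformly with sum zero. Put $z_v=y_v+m_v$ for $v\in\U$, and $z_v=y_v$ otherwise.
\item For each $v$, agent $h(v)$ chooses uniform $\alpha_v,\beta_v$. The pair $(z_v,w_v)$ with $w_v=\alpha_vz_v+\beta_v$ is made public. For $v\in\U\setminus\{a\}$ this is done by a lookup between $a$ and $v$ with index $y_v$. Otherwise $h(v)$ publishes the pair.
\item The sum protocol computes $A+\alpha_v$ for each $v$, and $B+\sum_v\beta_v$.
\end{enumerate}
\end{minipage}}

\medskip
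\noindent{\bf Correctness:} The pads and the $m_v$ cancel, so $Y=\sum_vz_v$. Moreover,
\begin{equation}\label{eq:line}
AY+B=\sum_v\big((A+\alpha_v)z_v+w_v\big)+\Big(B+\sum_v\beta_v\Big).
\end{equation}

The protocol hides the line from $\C$, and hides the contributions to the point from $\D$.

\begin{lemma}\label{lem:pair}
Suppose the lookups in $\Pi_{\C\D}$ are $\C$-private and $\D$-private.
\begin{enumerate}
\item[(i)] For fixed $(Y_i)_{i\in\V}$ and fixed inputs of $\C$, the distribution of the view of $\C$ depends only on $AY+B$.
\item[(ii)] For fixed $(A_i,B_i)_{i\in\V}$ and fixed inputs of $\D$, the distribution of the view of $\D$ depends only on $Y$.
\end{enumerate}
\end{lemma}

To protect against all adversaries at once, each agent splits its contributions uniformly at random as
\[A_i=\sum_{\C\in\A}A_i^\C,\quad Y_i=\sum_{\D\in\A}Y_i^\D,\quad B_i=\sum_{\C,\D\in\A}B_i^{\C\D}.\]
For every ordered pair, the agents run $\Pi_{\C\D}$ on the aggregates $(A^\C,Y^\D,B^{\C\D})$. The values $Y^\D$ add up to $Y$, and the values $A^\C Y^\D+B^{\C\D}$ add up to $AY+B$.

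\begin{lemma}\label{lem:line}
If the hypothesis of Lemma~\ref{lem:pair} holds for all pairs, this line evaluation protocol is $\X$-private for every $\X\in\A$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:line}.

\medskip
\noindent{\bf General functions.} Every output bit is a polynomial in the input bits. Publishing masked pieces of two aggregates turns their product into a combination of single aggregates with public coefficients. Line evaluations then apply these coefficients, although no agent knows them during the first phase. Appendix~\ref{app:general} gives the details.

\begin{lemma}\label{lem:general}
Suppose that sums and line evaluations can be computed $\A$-privately, and that $\U(\C,\D)\neq\emptyset$ for all $\C,\D\in\A$. Then every function can be computed $\A$-privately.
\end{lemma}

\subsection{\bfseries Privacy Guarantee}\label{sec:guarantee}

We now show that no protocol can do with weaker conditions. For distinct agents $a,b$, the function $\mathrm{AND}_{ab}$ is the product of a bit of $a$ and a bit of $b$. In the \emph{selection} function $\mathrm{SEL}_{ab}$, agent $a$ holds two bits $x=x_0x_1$, agent $b$ holds a bit $c$, and the output is $x_c$. Fixing $x_0=0$ gives $\mathrm{AND}_{ab}$.

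\begin{lemma}\label{lem:nec}
If every $\mathrm{AND}_{ab}$ can be computed $\A$-privately with error $1/10$, then \textbf{P1} and \textbf{P2} hold. If the integer sum of one bit per agent can be so computed, then \textbf{P1} holds.
\end{lemma}

\begin{lemma}\label{lem:matrix}
Suppose that \textbf{P2} holds and that \textbf{P3} fails for $\C,\D$. Then there are agents $a,b$ such that every $\C$-private and $\D$-private protocol for $\mathrm{SEL}_{ab}$ has a random variable $W$, which includes all effective inputs, with the following property. For each possible value $w$ there are a scalar $z$ and real matrices $E,F,P_x,Q_c$ such that
\begin{equation}\label{eq:trace}
\Pr[W=w\mid x,c]=z\,\tr(E^\top P_xFQ_c^\top),
\end{equation}
and both $P_xFQ_c^\top$ and $P_x^\top EQ_c$ depend on $(x,c)$ only through $x_c$.
\end{lemma}

The proofs are in Appendices~\ref{app:nec} and~\ref{app:matrix}. To apply Lemma~\ref{lem:matrix}, put $\Delta_0=P_{10}-P_{00}$ and $\Delta_1=P_{01}-P_{00}$. The last assertion of the lemma gives
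\[M:=\Delta_0FQ_0^\top=\Delta_1FQ_1^\top,\qquad \Delta_1^\top EQ_0=0.\]
Using each expression for $M$ once, we get
\[(E^\top M)^2=E^\top\Delta_0F\,\big(Q_0^\top E^\top\Delta_1\big)\,FQ_1^\top=0.\]
A nilpotent matrix has trace zero, so~\eqref{eq:trace} yields
\begin{equation}\label{eq:same}
\Pr[W=w\mid 10,0]=\Pr[W=w\mid 00,0].
\end{equation}
The correct outputs on these two inputs differ. Thus a perfectly private protocol errs with probability at least $1/2$ on one of them. This leads to the main results.

\begin{theorem}[Perfect privacy]\label{thm:perfect}
For every schedule $\sigma$ and every family $\A$ of passive adversaries containing $\emptyset$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every function of the $n$ agents' finite inputs can be computed with perfect $\A$-privacy.
\item[(b)] Every $\mathrm{SEL}_{ab}$ can be computed with perfect $\A$-privacy.
\item[(c)] Conditions \textbf{P2} and \textbf{P3} hold.
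\end{enumerate}
When they hold, a Boolean function with a branching program of size $\ell$ needs communication polynomial in $n$, $|\A|$ and $\ell$.
\end{theorem}

\begin{theorem}[Statistical privacy]\label{thm:stat}
In the same setting, the following are equivalent.
\begin{enumerate}
\item[(a)] Every function of the $n$ agents' finite inputs can be computed with statistical $\A$-privacy.
\item[(b)] Every $\mathrm{AND}_{ab}$ can be computed $\A$-privately with error $1/10$.
\item[(c)] Conditions \textbf{P1} and \textbf{P2} hold.
\end{enumerate}
\end{theorem}

The proofs are completed in Appendix~\ref{app:main}. The conditions can be checked by graph searches in time polynomial in $n$, $|\sigma|$ and $|\A|$. For one round on a complete network and $t$-privacy they reduce to $n>2t$, which recovers the feasibility result of~\cite{ABT}.

By \emph{$T$ rounds} on a directed graph we mean the schedule that uses every arc at times $1,\ldots,T$. An undirected edge counts as two arcs.

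\begin{corollary}\label{cor:directed}
Let $n>2t$. On a strongly connected directed graph whose underlying undirected graph is $(t+1)$-connected, a first phase of $t+1$ rounds suffices to compute every function with perfect $t$-privacy. For every $t$ there is such a graph on which $t$ rounds do not suffice, even for statistical privacy.
\end{corollary}

By Lemma~\ref{lem:sum}, the average needs only one first-phase round on these graphs. All corollaries are proved in Appendix~\ref{app:cor}.

\section{\bfseries Illustration}

Take four agents and $t=1$. The schedule has eight transmissions, all at time $1$:
\[1\to3,4;\qquad 2\to3,4;\qquad 3\to1,4;\qquad 4\to1,3.\]

\begin{enumerate}
\item The underlying graph has every edge except $\{1,2\}$. It is $2$-connected, so \textbf{P1} holds and the average can be computed with perfect privacy.
\item Every agent sends to two others. So if $\C=\{v\}$ and $v\notin\D$, then $v$ has a neighbor in $\G(\C,\D)$. Hence \textbf{P2} holds, and every function can be computed with statistical privacy.
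\item The transmissions into agent $3$ do not escape $\{3\}$, so the only edge of $\G(\{3\},\{4\})$ is $\{1,3\}$. Likewise, the only edge of $\G(\{4\},\{3\})$ is $\{1,4\}$. Agent $2$ is isolated in the union, and \textbf{P3} fails. Hence $\mathrm{SEL}_{12}$ cannot be computed with perfect privacy, however long the messages are.
\end{enumerate}

Now postpone the transmission $3\to1$ to time $2$. Then $2\to3$ escapes $\{3\}$, and $\G(\{3\},\{4\})$ becomes connected. For every other pair of adversaries, the set $\U(\C,\D)$ is connected by its own transmissions, and \textbf{P2} attaches the remaining vertices to it. So \textbf{P3} holds. Delaying one message has made every function computable with perfect privacy.

\section{\bfseries Extended Privacy}\label{sec:ext}

We now remove the public phase. In a \emph{point-to-point} protocol nothing is published, and a designated agent $o$ must output $f(s)$ when the schedule ends. Definition~\ref{def:privacy} is otherwise unchanged. Let $\sigma_o$ consist of the transmissions of $\sigma$ that begin a chain whose last receiver is $o$.

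\begin{corollary}\label{cor:p2p}
Every function has a point-to-point protocol on $\sigma$ with output at $o$ and perfect $\A$-privacy if and only if $\sigma_o$ satisfies \textbf{P2} and \textbf{P3}. For statistical privacy the conditions are \textbf{P1} and \textbf{P2}.
\end{corollary}

If all agents need the output, we apply this for each $o$ and run the protocols in parallel. The least number of rounds that suffices for all functions is therefore determined on every network. On undirected networks it is usually the number needed for the average.

\begin{corollary}\label{cor:fast}
Consider point-to-point protocols on an undirected graph in which every agent learns the output. Let $n>2t$ and $T\ge t+2$. If the average of one bit per agent can be computed with perfect $t$-privacy in $T$ rounds, then so can every function.
\end{corollary}

On directed networks, perfect privacy can cost more rounds than statistical privacy.

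\begin{corollary}\label{cor:gap}
There is a directed graph on seven agents, with a designated output agent, on which two point-to-point rounds suffice to compute every function with statistical $2$-privacy, while exactly three are needed for perfect $2$-privacy.
\end{corollary}

\section{\bfseries Summary}

For a fixed, known schedule and a known family of passive adversaries, we have found exactly when every function of the agents' finite inputs can be computed privately. There are three distinct levels. The average needs the vertex-cut condition \textbf{P1}. Statistical privacy for all functions needs \textbf{P2} as well, and perfect privacy needs \textbf{P3} in addition.

The characterization lets every agent hold an input. If some agents are only helpers, the conditions remain sufficient, but we do not claim that they are necessary. That case, schedules chosen during the execution, and active adversaries are not settled here.

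\appendix

\subsection{\bfseries Proof of Lemma~\ref{lem:lookup}}\label{app:lookup}

Let $a,b\in\U=\U(\C,\D)$. We first compute the product $gh$ in an arbitrary finite group, where $a$ holds $g$ and $b$ holds $h$.

\medskip
\emph{Step 1: $a$ and $b$ are joined in $\G(\C,\D)$.} Take a path $a=u_0,\ldots,u_k=b$ in that graph. Send a uniform \emph{inner} pad $r_j$ on a transmission that defines the edge $\{u_{j-1},u_j\}$. Agent $u_j$ forms $z_j$, where
\[z_0=gr_1^{-1},\qquad z_j=r_jr_{j+1}^{-1}\ \ (0<j<k),\qquad z_k=r_kh.\]
If $u_j\in\C$, it relays $z_j$ to an agent outside $\C$. Now every $z_j$ has a holder outside $\C$.

By \textbf{P1}, there is a walk $v_0,\ldots,v_m$ in $\G(\emptyset,\C)$ that visits these holders in order. Assign the factors $z_0,\ldots,z_k$ in order to positions of the walk at their holders. Let $y_j$ be the product of those assigned to position $j$, or $1$ if there are none. Then $y_0\cdots y_m=gh$.

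For each step of the walk, send a fresh uniform \emph{outer} pad $r'_j$ between $v_{j-1}$ and $v_j$, on a transmission not seen by $\C$. Agent $v_j$ publishes $r'_jy_j(r'_{j+1})^{-1}$, where $r'_0=r'_{m+1}=1$. The published values multiply to $gh$. The protocol is deferred, since $z_0$ and $z_k$ are never relayed.

The adversary $\C$ knows no outer pad. Apart from the published values, its view is a function of the inner pads, whose distribution does not depend on $g,h$. Given the inner pads, the published tuple is uniform with product $gh$ by Lemma~\ref{lem:chain}. So the protocol is $\C$-private.

The adversary $\D$ knows no inner pad. Its view is a function of $(z_0,\ldots,z_k)$ and the independent outer pads. This tuple is uniform with product $gh$, again by Lemma~\ref{lem:chain}. So the protocol is $\D$-private.

The case of a path in $\G(\D,\C)$ is symmetric.

\medskip
\emph{Step 2: arbitrary $a,b\in\U$.} By \textbf{P3}, there is a path from $a$ to $b$ in the union of the two graphs. Cut it at its vertices in $\U$, say $a=a_0,\ldots,a_l=b$.

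An agent of $\C\setminus\D$ is not a vertex of $\G(\D,\C)$. So all its edges lie in $\G(\C,\D)$, and its neighbors are outside $\D$. The symmetric statement holds for $\D\setminus\C$. Hence each segment lies entirely in one of the two graphs, and Step~1 applies to its endpoints.

Each $a_j$ with $0<j<l$ chooses a uniform $\rho_j$. Use Step~1 on the segments to compute
\[g\rho_1^{-1},\quad \rho_1\rho_2^{-1},\quad\ldots,\quad\rho_{l-1}h.\]
By Lemma~\ref{lem:chain} these outputs are uniform with product $gh$. Neither adversary holds any $\rho_j$, so the protocol is private against both.

\medskip
\emph{Step 3: lookups.} Use the group of permutations of $\F\times\F^2$, where $gh$ applies $h$ first. Agent $a$ chooses a uniform bit $\theta$ and sets
\[g(y,y')=(y+\theta,\;y'+L(y)).\]
Agent $b$ chooses $h$ uniformly subject to $h(0,0)=(x,0)$. Given $\theta$, the product $gh$ is uniform subject to $gh(0,0)=(x+\theta,L(x))$. The bit $x+\theta$ is uniform. So $gh$ determines $L(x)$, and its distribution depends only on $L(x)$. \hfill$\blacksquare$

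\subsection{\bfseries Proofs of Lemmas~\ref{lem:pair} and~\ref{lem:line}}\label{app:line}

\emph{Lemma~\ref{lem:pair}(i).} Fix the pads of step~1 and the $m_v$. This fixes all $z_v$ and all relayed values. The $\alpha_v,\beta_v$ are chosen outside $\C$, and the bits $(A+\alpha_v,w_v)_{v\in\V}$ are independent and uniform. By~\eqref{eq:line}, these bits and $AY+B$ determine $B+\sum_v\beta_v$.

So the joint distribution of the values made public in steps~4 and~5 depends only on $AY+B$. The lookups and sums are $\C$-private, and the only contributions of $\C$ to them are its own $A_i,B_i$. The claim follows.

\medskip
\emph{Lemma~\ref{lem:pair}(ii).} Fix all $\alpha_v,\beta_v$. This fixes all inputs to step~5. The adversary $\D$ knows no pad of step~1 and no $m_v$. The relayed values are among the $z_v$, and the lookups are $\D$-private. So the distribution of its view is determined by $(z_v)_{v\in\V}$.

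For $v\in\D$ we have $z_v=Y_v$. The vector $(z_v+Y_v)_{v\notin\D}$ is uniform on the subspace spanned by the incidence vectors of the edges of $\G(\C,\D)$ and the zero-sum vectors supported on $\U$. By \textbf{P2}, every component of $\G(\C,\D)$ meets $\U$. So this subspace consists of all zero-sum vectors on $\V\setminus\D$. Thus $(z_v)_{v\notin\D}$ is uniform with sum $Y+\sum_{v\in\D}Y_v$. \hfill$\blacksquare$

\medskip
\emph{Lemma~\ref{lem:line}.} Fix $\X\in\A$. Take two inputs that agree on $\X$ and give the same $(Y,AY+B)$. Let $\hat A_i,\hat Y_i,\hat B_i$ be their differences, with sums $\hat A,\hat Y,\hat B$. The differences vanish for $i\in\X$, and
\[\hat Y=0,\qquad \hat AY+\hat B=0.\]
We pass from one input to the other in two steps. Each step maps a uniform splitting to a uniform splitting and leaves the pieces of $\X$ unchanged.

First add $\hat Y_i$ to $Y_i^\X$ for every $i$. Only the instances $\Pi_{\C\X}$ are affected, and $Y^\X$ is unchanged. By Lemma~\ref{lem:pair}(ii), the view of $\X$ keeps its distribution.

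Next add $\hat A_i$ to $A_i^\X$ and $\hat B_i$ to $B_i^{\X\X}$ for every $i$. Fix an agent $j\notin\X$. For each $\D\ne\X$, also add $\hat AY^\D$ to both $B_j^{\X\D}$ and $B_j^{\X\X}$. Given the pieces of $Y$, this is a translation, so it preserves uniformity. Only the instances $\Pi_{\X\D}$ are affected.

For $\D\ne\X$, the value $A^\X Y^\D+B^{\X\D}$ changes by $\hat AY^\D+\hat AY^\D=0$. For $\D=\X$, it changes by $\hat AY+\hat B=0$. By Lemma~\ref{lem:pair}(i), the view of $\X$ again keeps its distribution. \hfill$\blacksquare$

\subsection{\bfseries Proof of Lemma~\ref{lem:general}}\label{app:general}

We may treat the output bits separately. Write one of them as a polynomial over $\F$ in the input bits. It is a sum of products of aggregates, where constants also count as aggregates. We rewrite this sum using two rules. Each rule introduces new coins and new public values.

\medskip
\emph{Rule 1.} Consider a product $PQ$ of two aggregates. The agents split their contributions uniformly, giving $P=\sum_\C P^\C$ and $Q=\sum_\D Q^\D$. For each pair, a fixed agent of $\U(\C,\D)$ chooses uniform bits $\kappa=\kappa^{\C\D}$ and $\lambda=\lambda^{\C\D}$. The aggregates $\delta=P^\C+\kappa$ and $\delta'=Q^\D+\lambda$ are made public by the sum protocol. Then
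\[P^\C Q^\D=\delta\delta'\cdot1+\delta\cdot\lambda+\delta'\cdot\kappa+(\kappa\lambda).\]
Each of $1,\lambda,\kappa,\kappa\lambda$ is a single aggregate, since one agent knows it. Repeating the rule brings the polynomial to the form $\sum_j\mu_jZ_j$. Here $Z_j$ is an aggregate and $\mu_j$ is a product of public aggregates.

\medskip
\emph{Rule 2.} Consider a term $\mu\delta Z$, where $\delta$ is a public aggregate. Each agent contributes a fresh uniform bit to an aggregate $R$. A line evaluation makes $\gamma=Z\delta+R$ public. Then
\[\mu\delta Z=\mu\gamma+\mu R.\]
The term $\mu\gamma$ is a function of public values and is set aside. The term $\mu R$ has one public factor fewer.

\medskip
Eventually the output equals a function of the public values plus a sum of aggregates. This sum is itself an aggregate $Z^*$, and the sum protocol makes it public. Every contribution to a sum or a line evaluation is a function of one agent's input and coins. So all these subprotocols can run in parallel on $\sigma$.

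For privacy, fix $\X\in\A$ and consider one application of a rule, with all inputs and earlier coins fixed. We claim that the joint distribution of the new coins of $\X$ and the new public values depends only on the inputs and earlier coins of $\X$.

For Rule~2 this holds because an agent outside $\X$ contributes a uniform bit to $R$. For Rule~1, suppose the contributions $P_i$ with $i\notin\X$ change by $\hat P_i$. Add $\hat P_i$ to $P_i^\X$, and add $\sum_i\hat P_i$ to every $\kappa^{\X\D}$. This translation changes only coins held outside $\X$, and preserves all new public values. The argument for $Q$ is symmetric.

By induction, the coins of $\X$ and all public values other than $Z^*$ have a joint distribution depending only on $s_\X$. These values and the output determine $Z^*$. Since all subprotocols are $\X$-private, so is the whole protocol. \hfill$\blacksquare$

\subsection{\bfseries Proof of Lemma~\ref{lem:nec}}\label{app:nec}

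\emph{The execution graph.} Form an acyclic graph with a \emph{node} $(v,\tau)$ for each agent $v$ and each $\tau=0,\ldots,T$. It has three kinds of \emph{wires}:
\begin{itemize}
\item a wire from $(v,\tau-1)$ to $(v,\tau)$ carries the whole state of $v$;
\item a transmission $(u,v,\tau)$ is a wire from $(u,\tau-1)$ to $(v,\tau)$;
\item a final wire out of $(v,T)$ carries $\tilde s_v$.
\end{itemize}
An adversary sees the wires at its agents' nodes, the wires it taps, and all final wires.

The probability of an assignment of values to all wires is $\prod_\nu\pi_\nu$. Here $\pi_\nu$ is the conditional probability of the outgoing values at node $\nu$ given the incoming ones, defined arbitrarily on impossible incoming values. The input $s_v$ enters only through $\pi_{(v,0)}$.

Call a set $N$ of nodes \emph{closed} if it contains all predecessors of its nodes. Summing out the other nodes in reverse time order shows that the wires leaving nodes of $N$ have probability $\prod_{\nu\in N}\pi_\nu$. Split $N$ into two parts, and let $J$ be a set of these wires that includes all wires between the parts. Grouping the factors gives two facts.
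\begin{itemize}
\item[(F1)] The probability of a value of $J$ is a product of two factors, each depending only on the inputs of one part.
\item[(F2)] Given $J$, the wires leaving nodes of one part have a distribution that does not depend on the inputs of the other part.
\end{itemize}

A node is \emph{$\C$-trapped} if it and all nodes reachable from it belong to agents of $\C$. The nodes that are not $\C$-trapped form a closed set. A transmission escapes $\C$ exactly when its wire ends at such a node.

\medskip
\emph{Cut and paste.} Let agents $a,b$ in different parts hold bits, and fix all other inputs. Let $p_{s_as_b}$ be the distribution of $J$. By (F1), $p_{00}p_{11}=p_{01}p_{10}$ pointwise. For distributions $p,q$, the quantity $H=1-\sum\sqrt{pq}$ satisfies $H\le d(p,q)\le\sqrt{2H}$. Therefore
\begin{equation}\label{eq:cut}
d(p_{00},p_{11})\le\sqrt{2\,d(p_{01},p_{10})}.
\end{equation}
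Let $\epsilon=1/10$. On two inputs with different outputs, correctness requires the effective inputs to be at distance at least $1-2\epsilon=0.8$.

\medskip
\emph{Suppose \textbf{P1} fails for $\D$.} Take $a,b$ in different components of $\G(\emptyset,\D)$. Split the nodes into those of the component of $a$ and the rest. Let $J$ consist of all wires seen by $\D$; it includes those between the parts. For both the AND and the sum, privacy gives $d(p_{01},p_{10})\le\epsilon$. By~\eqref{eq:cut}, $d(p_{00},p_{11})\le\sqrt{0.2}<0.8$, a contradiction.

\medskip
\emph{Suppose \textbf{P2} fails.} Let $S\subseteq\C$ be a component of $\G(\C,\D)$. Take $a\in S$ and $b\notin\C$, and consider $\mathrm{AND}_{ab}$. Let $J$ consist of the wires between agents of $\C$ and agents outside $\C$, together with the final wires of agents outside $\C$. Privacy against $\C$ gives $d(p_{00},p_{01})\le\epsilon$.

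We claim that also $d(p_{00},p_{10})\le\epsilon$. Split the nodes that are not $\C$-trapped into the nodes $N_1$ of agents in $S$ and the rest $N_2$. Let $J'$ consist of the wires between $N_1$ and $N_2$. Each is a transmission between $S$ and $\V\setminus S$ that escapes $\C$. As $S$ is a component of $\G(\C,\D)$, each is seen by $\D$. Since $a\notin\D$, the distributions of $J'$ on inputs $00$ and $10$ are within $\epsilon$.

All nodes of agents outside $\C$ lie in $N_2$. So every wire of $J$ belongs to $J'$ or leaves a node of $N_2$. The claim now follows from (F2).

Hence $d(p_{01},p_{10})\le2\epsilon$. Apply~\eqref{eq:cut} to the split of all nodes into those of $\C$ and the rest. This gives
\[d(p_{10},p_{11})\le\epsilon+2\sqrt\epsilon<0.8.\]
By (F2), the distribution of the final wires of $\C$ given $J$ does not depend on $s_b$. So the same bound holds for all effective inputs on $10$ and $11$, a contradiction. \hfill$\blacksquare$

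\subsection{\bfseries Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Partition $\V\setminus(\C\cap\D)$ into nonempty sets $\V_a,\V_b$ with no edge of $\G(\C,\D)\cup\G(\D,\C)$ between them. By \textbf{P2}, both sets meet $\U(\C,\D)$. Choose $a\in\V_a$ and $b\in\V_b$ in $\U(\C,\D)$, and fix all other inputs.

Divide the nodes of the execution graph into five classes:
\begin{itemize}
\item $N_0$, the nodes of agents in $\C\cap\D$;
\item $N_\C$, the $\C$-trapped nodes of agents in $\C\setminus\D$;
\item $N_\D$, the $\D$-trapped nodes of agents in $\D\setminus\C$;
\item $N_a$ and $N_b$, the remaining nodes of agents in $\V_a$ and in $\V_b$.
\end{itemize}
Call a wire \emph{common} if both adversaries see it. Let $W$ be the tuple of values on the common wires. It includes all effective inputs.

\medskip
\emph{Claim: a wire that joins two classes and is not common goes from $N_a\cup N_b$ to $N_\C\cup N_\D$.}

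All wires at $N_0$ are common. A non-final wire leaving a node of $N_\C$ ends at a $\C$-trapped node, so it stays in $N_\C$ or enters $N_0$. The same holds for $N_\D$.

It remains to show that a wire between $N_a$ and $N_b$ is common. It is a transmission between $\V_a$ and $\V_b$. Suppose $\D$ does not see it. It gives no edge of $\G(\C,\D)$, so it does not escape $\C$. Its end node is then $\C$-trapped and belongs to an agent outside $\D$. That node lies in $N_\C$, a contradiction. So $\D$ sees the wire, and by symmetry so does $\C$. This proves the claim.

\medskip
Fix a value $w$ that has positive probability on some input. Let $i,j,k,l$ denote the tuples of values on the non-common wires
\[N_a\to N_\C,\quad N_a\to N_\D,\quad N_b\to N_\C,\quad N_b\to N_\D,\]
respectively. An empty tuple has one possible value. In each class, multiply the factors $\pi_\nu$ with the common wires set to $w$, and sum over the non-common wires inside the class. The classes $N_0,N_a,N_b,N_\C,N_\D$ give, in this order,
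\[z>0,\quad P_x[i,j],\quad Q_c[k,l],\quad E[i,k],\quad F[j,l].\]
Only $P_x$ depends on $x$ and only $Q_c$ depends on $c$, since $(a,0)\in N_a$ and $(b,0)\in N_b$. Summing the product over $i,j,k,l$ gives~\eqref{eq:trace}.

Now consider the closed set of nodes that are not $\C$-trapped. It consists of $N_a$, $N_b$, $N_\D$ and part of $N_0$. Take the event that the common wires leaving these nodes agree with $w$, and that the non-common wires entering $N_\C$ from $N_a$ and $N_b$ carry $i$ and $k$. Its probability is
\[z'\sum_{j,l}P_x[i,j]\,F[j,l]\,Q_c[k,l]=z'\,(P_xFQ_c^\top)[i,k].\]
Here $z'$ is a product of some of the factors of $z$. So it is positive and does not depend on $(x,c)$.

This event is determined by the view of $\C$, and $a,b\notin\C$. By perfect privacy, every entry of $P_xFQ_c^\top$ depends only on $x_c$. Exchanging $\C$ and $\D$ gives the same conclusion for $P_x^\top EQ_c$. \hfill$\blacksquare$

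\subsection{\bfseries Proofs of Theorems~\ref{thm:perfect} and~\ref{thm:stat}}\label{app:main}

\emph{Theorem~\ref{thm:perfect}.} Clearly (a) implies (b). If (b) holds, Lemma~\ref{lem:nec} gives \textbf{P2}. Then \textbf{P3} holds, since otherwise Lemma~\ref{lem:matrix} and~\eqref{eq:same} contradict correctness. If (c) holds, then so does \textbf{P1}, and Lemmas~\ref{lem:sum}--\ref{lem:general} give (a).

For the cost we use a result of Ishai and Kushilevitz~\cite{IK}. A Boolean function $f$ with a branching program of size $\ell$ has an encoding by $\mathrm{poly}(\ell)$ polynomials over $\F$, of degree at most three, in the input bits and $\mathrm{poly}(\ell)$ uniform bits. The encoding determines $f(s)$, and its distribution depends only on $f(s)$.

Let each uniform bit be an aggregate with a uniform contribution from every agent. It is then uniform even given the coins of any adversary, so it suffices to compute the encoding privately. In Appendix~\ref{app:general}, a product of three aggregates uses $O(|\A|^4)$ sums and line evaluations. A line evaluation uses $|\A|^2$ instances of $\Pi_{\C\D}$. Each instance costs $\mathrm{poly}(n)$ bits: the lookup group has constant size, paths and relay chains need at most $n$ steps, and walks need at most $n^2$. In the sum protocol it suffices to use the transmissions of one spanning tree of $\G(\emptyset,\D)$ for each $\D$. \hfill$\blacksquare$

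\medskip
\emph{Theorem~\ref{thm:stat}.} Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{lem:nec}. Assume (c). Use the same construction, but implement each lookup by adding the two encodings of Lemma~\ref{lem:are} with the sum protocol. This is deferred. The number $K$ of lookups does not depend on $\eta$, and the output is wrong with probability at most $K\eta$.

Fix $\X\in\A$. In an instance $\Pi_{\X\D}$ or $\Pi_{\C\X}$, both participants of each lookup are outside $\X$. By Lemma~\ref{lem:sum}, the view of $\X$ in that lookup depends only on the sum of the encodings. Replace each such sum by a sample from the distribution in Lemma~\ref{lem:are}. No other subprotocol uses these sums, so the whole view changes by at most $K\eta$.

After the replacement, the views in these lookups depend only on their correct outputs. This is all that Appendices~\ref{app:line} and~\ref{app:general} use about lookups to prove $\X$-privacy. So the privacy error is at most $2K\eta$, which can be made arbitrarily small. \hfill$\blacksquare$

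\subsection{\bfseries Proofs of the Corollaries}\label{app:cor}

We use one observation about $t$-privacy with $n>2t$. Suppose \textbf{P1} holds and
\begin{equation}\label{eq:all}
\G(\C,\D)=\G(\emptyset,\D)\quad\text{for all }\C,\D\in\A.
\end{equation}
Then $\G(\C,\D)$ and $\G(\D,\C)$ are connected, and both contain the nonempty set $\U(\C,\D)$. So \textbf{P2} and \textbf{P3} hold.

\medskip
\emph{Corollary~\ref{cor:directed}.} From any agent of $\C$, a shortest directed path to $\V\setminus\C$ has at most $t$ arcs. So with $t+1$ rounds, every transmission at time $1$ escapes $\C$. This gives~\eqref{eq:all}, and Theorem~\ref{thm:perfect} applies.

For the lower bound, take $t+1$ agents with arcs to all other agents. Add agents $v_1,\ldots,v_t$ whose only outgoing arcs form a path $v_1\to\cdots\to v_t\to v_{t+1}$, where $v_{t+1}$ is one of the first $t+1$ agents. This graph satisfies the hypotheses. With $t$ rounds, no transmission into $v_1$ escapes $\C=\{v_1,\ldots,v_t\}$. So $v_1$ is isolated in $\G(\C,\{v_2\})$, and \textbf{P2} fails. \hfill$\blacksquare$

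\medskip
\emph{Corollary~\ref{cor:p2p}.} Take a point-to-point protocol with error $\epsilon$. Transmissions outside $\sigma_o$ affect neither those in $\sigma_o$ nor the output. Drop them, and let $o$ publish its output. This output equals $f(s)$ except with probability $\epsilon$. So we obtain a two-phase protocol on $\sigma_o$ with error at most $3\epsilon$, and the conditions are necessary.

Conversely, suppose the conditions hold, and take a two-phase protocol on $\sigma_o$. By \textbf{P1}, every agent $v\ne o$ takes part in $\sigma_o$. Its last outgoing transmission in $\sigma_o$ is later than all its incoming ones. At that time it can compute $\tilde s_v$ and send it along a chain to $o$. Every adversary's view is then a function of its view in the two-phase protocol. \hfill$\blacksquare$

\medskip
\emph{Corollary~\ref{cor:fast}.} Fix $o$. By the preceding reduction and Lemma~\ref{lem:nec}, $\sigma_o$ satisfies \textbf{P1}. Since $n\ge t+2$, every agent has at least $t+1$ neighbors.

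If $(u,v,\tau)\in\sigma_o$, then also $(u,v,1)\in\sigma_o$. We show that the latter escapes every $\C$ within $\sigma_o$. If $v$ is at distance at least $t$ from $o$, a shortest path from $v$ to $o$ has at least $t+1$ agents, so it leaves $\C$. Otherwise, take a neighbor $v'\notin\C$ of $v$. Its distance from $o$ is at most $t\le T-2$, so $(v,v',2)\in\sigma_o$.

Thus~\eqref{eq:all} holds. Apply Corollary~\ref{cor:p2p} for each $o$. \hfill$\blacksquare$

\medskip
\emph{Corollary~\ref{cor:gap}.} Let $o=7$ have arcs to and from every other agent. Add the arcs $1\leftrightarrow2$, $3\leftrightarrow4$ and $5\leftrightarrow6$. Add all arcs from $\{1,2,3,4\}$ to $\{5,6\}$, and all arcs from $\{5,6\}$ to $\{1,2\}$. Agents $5,6,7$ are adjacent to all others, so \textbf{P1} holds. Each of the agents $1,\ldots,6$ has three out-neighbors other than $7$.

With two rounds, $\sigma_7$ consists of all arcs at time $1$ and the arcs into $7$ at time $2$. If $7\notin\C$, all these escape $\C$, so $\G(\C,\D)$ is connected and not contained in $\C$. If $7\in\C$, each agent of $\C\setminus\D$ has an out-neighbor outside $\C\cup\D$. So \textbf{P2} holds.

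Now take $\C=\{5,7\}$ and $\D=\{6,7\}$. The transmissions from $3,4$ to $5$ do not escape $\C$, and those from $3,4$ to $6$ do not escape $\D$. So $\{3,4\}$ is a component of $\G(\C,\D)\cup\G(\D,\C)$, and \textbf{P3} fails.

With three rounds, $\sigma_7$ contains all arcs at times $1$ and $2$. Every agent has an out-neighbor outside any given $\C$, so every transmission at time $1$ escapes $\C$. Thus~\eqref{eq:all} holds. Corollary~\ref{cor:p2p} now gives all the claims. \hfill$\blacksquare$

\end{document}
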